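# The Bandwidth Threshold for Noise Injection in MMD Gradient Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise injection regularizes the gradient flow of the maximum mean discrepancy (MMD) by evaluating the gradient at a randomly perturbed point. The target is a fixed point of this algorithm at every noise level. We ask whether it is an attractor, and find a sharp threshold. For a Gaussian kernel of bandwidth $\sigma$ on the torus and a noise level $\beta\le\sigma$, the algorithm converges locally, and the squared MMD decays as $n^{-\sigma^2/(\sigma^2+\beta^2)}$, with an optimal exponent. For $\beta>\sigma$, local convergence fails however small the step-size $\gamma$ is, and the best accuracy that can be guaranteed is $\gamma^{\sigma^2/(\beta^2-\sigma^2)+o(1)}$. Moreover, targets with polynomial Fourier decay are then out of reach from every smooth initialization: the densities never converge to them uniformly if $\beta>\sigma$, and never weakly if $\beta>2\sigma$.

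## 1 Introduction

We study the long-time effect of noise on a particle algorithm that transports a distribution $\nu_0$ to a target $\mu$ by decreasing the maximum mean discrepancy [8]. The Wasserstein gradient flow of the MMD was constructed by Arbel, Korba, Salim and Gretton [1]. Since this flow can stall, they proposed to move each particle along the gradient of the witness function at a nearby random point, drawn from a Gaussian of standard deviation $\beta$. One argument for this *noise injection* is that it leaves the solution unchanged. An added diffusion displaces the minimizer, whereas injected noise has no effect once the witness function vanishes.

This argument shows that the target is a fixed point. It leaves open whether the iterates can approach it. Our question is: *how much noise can be injected before the target stops attracting the algorithm?*

The question relates to two lines of work. The first concerns convergence of MMD flows. The guarantee for noise injection in [1, Proposition 8] assumes a gradient dominance inequality along the trajectory. So do its counterparts for the KALE flow [7], for finitely many particles [4], and for decreasing bandwidths [10]. Other approaches modify the flow through its witness function [5, 14]. For the noise-free flow there are results without such assumptions: global convergence for the Coulomb kernel [3, 6], sharp rates towards the uniform measure [11], and, closest to our positive result, local convergence for Riesz kernels on the torus [6]. These works do not determine whether injected noise preserves convergence.

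The second line concerns stochastic gradient methods whose noise vanishes at the minimizer. In finite dimension, such noise can destabilize a nondegenerate minimum, but a small enough step-size restores stability [12, 15]. One might expect the same for the MMD flow.

Our main contribution is to show that the MMD flow behaves differently. Stability is decided by comparing the noise level with the kernel bandwidth, and reducing the step-size does not restore it. Section 2 describes the mechanism. In Section 3 we prove local convergence for $\beta\le\sigma$ and its failure for $\beta>\sigma$, and we find the exact exponent of the rate in the first case and of the barrier in the second. In Section 4 we show that, for a fixed target with polynomial Fourier decay, the failure occurs from every smooth initialization. All results concern the discrete-time algorithm on the torus, in any dimension, in the population limit and at a constant noise level.

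## 2 Noise injection on the torus

### 2.1 The noisy update

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carry its uniform probability measure. We identify distributions with their densities and write $\|\cdot\|$ for the $L^2$ norm. Further notation is in Appendix A, and the assumptions are listed in Appendix B.

**Maximum Mean Discrepancy.** For a translation-invariant kernel with Fourier coefficients $\hat k(\xi)>0$, the witness function and the loss are
$$f_{\mu,\nu}=k*(\nu-\mu),\qquad \mathcal F(\nu)=\tfrac12\mathrm{MMD}^2(\mu,\nu)=\tfrac12\sum_{\xi\in\mathbb Z^d}\hat k(\xi)\,|\hat\nu(\xi)-\hat\mu(\xi)|^2 .$$
Our main example, Assumption (B), is the periodic Gaussian kernel $\hat k(\xi)=e^{-\sigma^2|\xi|^2/2}$. Assumption (A) only asks for a smooth kernel with a lower bound of this form.

**The algorithm.** Given a step-size $\gamma$ and a noise level $\beta\ge0$, the update of [1] is
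$$X_{n+1}=X_n-\gamma\nabla f_{\mu,\nu_n}(X_n+\beta U_n),\qquad X_0\sim\nu_0, \tag{1}$$
where $\nu_n$ is the law of $X_n$ and the $U_n$ are independent standard Gaussian vectors. Assumption (C) is an explicit upper bound on $\gamma$ that does not depend on $\beta$.

### 2.2 Drift and diffusion

Let $Gg(x)=\mathbb E\,g(x+\beta U)$, and let $K$ be the Fourier multiplier with symbol $\hat K(\xi)=\hat k(\xi)e^{-\beta^2|\xi|^2/2}$. Set
$$h_n=\nu_n-\mu,\qquad v_n=\nabla f_{\mu,\nu_n},\qquad u_n=Gv_n=\nabla Kh_n,\qquad \Sigma_n=G(v_n\otimes v_n).$$
For a smooth function $\phi$, Taylor's formula gives
$$\int\phi\,d(\nu_{n+1}-\nu_n)=-\gamma\int\nabla\phi\cdot u_n\,d\nu_n+\frac{\gamma^2}{2}\int\nabla^2\phi:\Sigma_n\,d\nu_n+O\big(\gamma^3\|\nabla^3\phi\|_\infty\|v_n\|_\infty\|\operatorname{tr}\Sigma_n\|_\infty\big). \tag{2}$$
The first term is the MMD flow of a wider kernel, as in graduated optimization [9]. The second is a diffusion whose strength depends on the current error.

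Here is a heuristic comparison of the two terms for the Gaussian kernel. Suppose that $\nu_n$ lacks a Fourier mode $\xi$ of the target. Ignoring powers of $|\xi|$, the drift builds this mode at the rate $e^{-(\sigma^2+\beta^2)|\xi|^2/2}$ per unit of time $\gamma n$. Meanwhile, the missing mode creates a diffusivity of order $\gamma e^{-\sigma^2|\xi|^2}$, which erases what has been built. This diffusivity is not damped by $G$, because $v_n$ is squared before it is averaged. If $\beta>\sigma$, diffusion wins at high frequencies for every $\gamma>0$.

Our lower bounds use the following fact: if the total drift and diffusion are small enough, then the algorithm cannot create any roughness.

**Proposition 1.** *Assume (A) and (C), and let $\nu_0\in C^\infty$. If $\sum_{n\le i<2n}(\|u_i\|+\|v_i\|^2)=O(n^{-\kappa})$ for some $\kappa>0$, then $\mu\in C^\infty$.*

The proof is in Appendix E. In particular, $\mathcal F(\nu_n)$ cannot decay geometrically when $\nu_0$ is smooth and $\mu$ is not. Gradient dominance at a constant noise level would give geometric decay, so it cannot be used for such data.

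## 3 Convergence properties of the noisy flow

### 3.1 Convergence up to a time horizon

We define an exponent and a time horizon by
$$\theta=\frac{\sigma^2}{\sigma^2+\beta^2},\qquad T_*=\begin{cases}\infty&\text{if }\beta\le\sigma,\\ \gamma^{-1/(1-2\theta)}&\text{if }\beta>\sigma.\end{cases}$$
We also fix an integer $s>28(d+6)$, which we have not tried to optimize.

**Theorem 2.** *Assume (B). Let $\mu_*\in H^s$ be a positive density and let $\bar\beta<\infty$. There are an $H^s$-neighbourhood $\mathcal U$ of $\mu_*$ and a constant $C$ such that, for all densities $\mu,\nu_0\in\mathcal U$, all $\beta\le\bar\beta$ and all $\gamma$ satisfying (C),*
$$\mathcal F(\nu_n)\le\frac{3}{(1+\gamma n)^{\theta}},\qquad \|\nu_n-\mu\|_\infty\le\frac{C}{\log(2+\gamma n)}\qquad\text{whenever }\gamma n\le T_* .$$

For $\beta\le\sigma$, including the critical value, this is convergence to the target. The proof, in Appendix C.1, combines decay of a weak norm with control of a strong one, as in [6]. Since a Gaussian kernel smooths by infinitely many derivatives, we let the strong norm grow and use an iteration of Nash–Moser type [13]. This shows that the weighted negative Sobolev distance stays bounded. The rate then follows from the Łojasiewicz argument of [1, Proposition 7], applied to the wider kernel.

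The noise lowers the exponent from $1$ to $\theta$. The next result, proved in Appendix C.2, shows that this loss is unavoidable.

**Proposition 3.** *In Theorem 2, let $\beta\le\sigma$, $\nu_0\in C^\infty$ and $\mu\notin C^\infty$. Then $\limsup_n n^{\theta+\delta}\mathcal F(\nu_n)=\infty$ for every $\delta>0$.*

### 3.2 A barrier above the bandwidth

For a target with a single Fourier mode, the heuristic of Section 2.2 can be made rigorous directly.

**Proposition 4.** *Assume (B), $\beta>\sigma$ and $\gamma\le1$. Let $\nu_0=1$ and $\mu=1+2e^{-N}\cos(Nx_1)$, where the integer $N$ exceeds a constant depending on $\sigma$ and $\beta$, and satisfies $\gamma e^{(\beta^2-\sigma^2)N^2/2-3N}\ge1$. Then*
$$\mathcal F(\nu_n)\ge\tfrac14e^{-\sigma^2N^2/2-2N}\qquad\text{for all }n\ge0 .$$

This lower bound matches the accuracy that Theorem 2 guarantees at time $T_*$.

**Theorem 5.** *Assume (B) and fix $\beta$. Let $\mathcal U$ be a sufficiently small $H^s$-neighbourhood of the uniform density, and set*
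$$\mathcal B(\gamma)=\sup_{\mu,\nu_0\in\mathcal U}\ \inf_{n\ge0}\mathcal F(\nu_n).$$

*(i) If $\beta\le\sigma$, then $\mathcal B(\gamma)=0$ for all sufficiently small $\gamma$.*

*(ii) If $\beta>\sigma$, then $\mathcal B(\gamma)>0$ for all $\gamma\in(0,1]$, and*
$$\mathcal B(\gamma)=\gamma^{\frac{\sigma^2}{\beta^2-\sigma^2}+o(1)}\qquad\text{as }\gamma\to0 .$$

Both results are proved in Appendix C.3. Since $\mathcal B$ measures the best iterate, early stopping does not avoid the barrier.

## 4 Non-convergence to a fixed target

In Proposition 4, the target depends on the step-size and the initialization shares its symmetry. We now remove both features.

Assumption (D) asks that $\mu$ be positive, with the same finite order of smoothness $r>\max(1,d/2)$ in all directions. It holds for every positive density with $|\hat\mu(\xi)|\asymp|\xi|^{-r-d/2}$ at large $\xi$. Examples are the periodized Laplace density, proportional to $\sum_{j\in\mathbb Z^d}e^{-|x+2\pi j|}$, and the Matérn densities $\hat\mu(\xi)=(1+|\xi|^2)^{-r/2-d/4}$.

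**Theorem 6.** *Assume (C) and (D), and let $\nu_0$ be any $C^\infty$ density. The following hold with constants $c,\varepsilon>0$ that depend neither on $\gamma$ nor on $\nu_0$.*

*(i) Under (B), if $\beta>\sigma$ and $p>\sigma^2/(\beta^2-\sigma^2)$, then*
$$\limsup_n\|\nu_n-\mu\|_\infty\ge\varepsilon\qquad\text{or}\qquad\limsup_n\mathcal F(\nu_n)\ge c\gamma^p .$$

*(ii) Under (A), if $\beta>2\sigma$ and $p>8\sigma^2/(\beta^2-4\sigma^2)$, then $\limsup_n\mathcal F(\nu_n)\ge c\gamma^p$.*

The proof is in Appendix D and has three steps. First, no low-frequency gradient drift can cancel the action of a diffusion on such a target. Second, during a time $\tau$ the drift only contains frequencies up to order $\sqrt{\log\tau}$, so any diffusion in that time leaves a trace in the witness function. Third, this trace is large enough that a small bound on the diffusion improves itself when $\tau$ is doubled. If the error stayed small, the hypothesis of Proposition 1 would therefore hold, and the target would be smooth.

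Taking $\bar\beta=\sigma$ in Theorem 2 and combining it with Theorem 6(i) gives the threshold for a single problem instance.

**Corollary 7.** *Assume (B), (C), and (D) with $r>s$. Let $\nu_0$ be smooth and sufficiently close to $\mu$ in $H^s$. Then $\nu_n\to\mu$ uniformly if and only if $\beta\le\sigma$.*

Theorem 6(ii) also covers other kernels. The periodization of a rational quadratic kernel $(1+|x|^2)^{-a}$, $a>d/2$, is a mixture of Gaussians with arbitrarily small bandwidths, so it satisfies (A) for every $\sigma>0$. For this kernel, *every* constant noise level $\beta>0$ prevents convergence to the targets above, and the barrier decays more slowly than any power of $\gamma$.

## 5 Conclusion

For a Gaussian kernel, constant noise injection preserves local convergence exactly when the noise level is at most the bandwidth. Beyond this level it biases the algorithm, although the target remains a fixed point. This gives a reason to lower large noise after an exploration phase, as is done in the experiments of [1].

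Our convergence theorem is local. For a fixed target satisfying (D) and $\sigma<\beta\le2\sigma$, we exclude uniform convergence, but we have not excluded weak convergence through increasingly oscillatory densities. We also leave open the extensions to $\mathbb R^d$ and to finitely many particles.

---

# Appendix

Appendices A and B give the notation and the assumptions. Appendix C proves the results of Section 3, and Appendix D proves Theorem 6. Both rely on three lemmas in Appendix E, where Proposition 1 is also proved.

## A Mathematical background

We write $\mathcal P_N$ for the trigonometric polynomials with frequencies $|\xi|\le N$, and $\Pi_N$ for the orthogonal projection onto them, with $\Pi_\infty=I$. On $\mathcal P_N$, any two Sobolev or $C^j$ norms are equivalent up to a power of $N$. We set $L_\rho=-\operatorname{div}(\rho\nabla\,\cdot\,)$, and $\nabla^2:S=\sum_{ij}\partial_i\partial_jS_{ij}$ for a matrix field $S$.

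We use the following standard facts.

- The map $t\mapsto\log\|g\|_{H^t}$ is convex, and $H^t\subset C^j$ for $t>j+d/2$.
- If $t_0>d/2$ and $0\le t\le t_0$, then $\|ab\|_{H^t}\le C\|a\|_{H^{t_0}}\|b\|_{H^t}$.
- For $a<r<b$, the Besov space $B^r_{2,\infty}$ is the real interpolation space $(H^a,H^b)_{\frac{r-a}{b-a},\infty}$ [2]. For $r>0$, it consists of the functions with $\|g-\Pi_Ng\|=O(N^{-r})$.

For an integer $s\ge0$ and $N\ge1$, we define the rescaled quantities
$$\|g\|_{s,N}^2=\sum_{j=0}^sN^{-2j}\|\nabla^jg\|^2,\qquad [v]_{s,N}=\max_{0\le j\le s}N^{-j}\|\nabla^{j+1}v\|_\infty .$$
The first is non-increasing in $N$.

## B Main assumptions

**(A)** $k$ is even and $C^\infty$, and $\hat k(\xi)\ge c_ke^{-\sigma^2|\xi|^2/2}$ for some $c_k,\sigma>0$.

**(B)** $\hat k(\xi)=e^{-\sigma^2|\xi|^2/2}$. This implies (A), and $\hat k=\hat K^\theta$.

**(C)** $\mu$ has a bounded density, and $0<\gamma\le\big(8\|\mu\|_\infty(1+\sum_\xi|\xi|^2\hat k(\xi))\big)^{-1}$.

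**(D)** $\mu$ is a positive density in $B^r_{2,\infty}$ for some $r>\max(1,d/2)$, and for every $\eta>0$,
$$\liminf_{N\to\infty}\ \inf_{|e|=1}\ N^{2r-2}\sum_{N<|\xi|\le(1+\eta)N}(e\cdot\xi)^2|\hat\mu(\xi)|^2>0 .$$

Since $|\hat h_n|\le2$, Assumption (A) bounds $u_n$ and $v_n$ in every $C^j$, uniformly in $n$, $\beta$, $\gamma$ and $\nu_0$. Assumption (C) gives $\gamma\le1/8$ and $\gamma\|\nabla v_n\|_\infty\le1/4$. Under (D), $\hat\mu$ is summable and $\mu\notin C^\infty$.

## C Convergence of the noisy flow

### C.1 Convergence up to a time horizon

*Proof of Theorem 2.* Start with a neighbourhood $\mathcal U$ on which $\|\cdot\|_{s,1}\le B$, the densities are bounded below, and the constants of Lemma 12 are uniform. Below, $C$ depends only on these bounds and on $d,s,\sigma,\bar\beta$. We use the operator $A=L_\mu K$ and the norm $\|\cdot\|_*$ of Lemma 11, with $\rho=\mu$ and no frequency cutoff. Put $z_n=\|h_n\|_{H^{d+5}}$.

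**Step 1: the drift controls the noise.** We have
$$\gamma\hat k^2\le\hat K+1/T_* .$$
For $\beta\le\sigma$, this holds because $\hat k^2\le\hat K$. For $\beta>\sigma$, we have $\gamma\hat k^2=(1/T_*)^{1-2\theta}\hat K^{2\theta}\le\max(\hat K,1/T_*)$. By Cauchy–Schwarz,
$$\gamma\|v_n\|_{H^{d/2+2}}^2\le C\sum_\xi|\xi|^{d+6}(\hat K+1/T_*)|\hat h_n|^2\le Cz_n\big(\|u_n\|+z_n/T_*\big). \tag{3}$$

Let $V=v_n(\cdot+\beta U)$ and $\Phi_t=I-t\gamma V$. Taylor's formula with integral remainder gives $h_{n+1}=(I-\gamma A)h_n+e_n$, where
$$e_n=\gamma\operatorname{div}(h_nu_n)+\gamma^2\int_0^1(1-t)\,\mathbb E\big[\nabla^2:(\Phi_t)_\#(\nu_nV\otimes V)\big]dt .$$
The maps $\Phi_t$ are diffeomorphisms, bounded in $C^2$ together with their inverses, so push-forward by $\Phi_t$ is uniformly bounded on $H^1$. Hence
$$\|e_n\|_*\le C\gamma\|h_n\|_\infty\|u_n\|+C\gamma^2\|v_n\|_{C^1}^2\|\nu_n\|_{H^1}.$$
With (3), this yields
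$$\|e_n\|_*\le C\gamma z_n\big(\|u_n\|+z_n/T_*\big)\qquad\text{if }z_n\le1 . \tag{4}$$

**Step 2: iteration in stages.** For a large $N_0$, set
$$N_j=N_{j-1}^{3/2},\qquad \delta_j=N_j^{-s/4},\qquad \tau_j=e^{\sigma^2N_j^2/8},\qquad n_0=0,\qquad n_j=n_{j-1}+\lceil\tau_j/\gamma\rceil .$$
We claim that, as long as $\gamma n_j\le T_*$,
$$\|h_{n_j}\|_*\le\delta_j,\qquad \|\nu_{n_j}\|_{s,N_j}\le B\exp\Big(\sum_{i=1}^j1/N_i\Big)\le2B . \tag{5}$$
Once $N_0$ is chosen, we shrink $\mathcal U$ so that (5) holds for $j=0$.

Assume (5) for $j-1$, and write $N=N_j$, $\tau=\tau_j$ and $\delta=\delta_{j-1}=N^{-s/6}$. Sums over time now start at $n_{j-1}$. We show by induction that, for $n_{j-1}\le n\le n_j$ with $\gamma n\le T_*$,
$$\sum_{i<n}\|e_i\|_*\le\delta_j/2,\qquad\|\nu_n\|_{s,N}\le e^{1/N}\|\nu_{n_{j-1}}\|_{s,N}. \tag{6}$$
Suppose that (6) holds at all indices $i<n$. Then $\|h_i\|_*\le2\delta$ by Lemma 11, and $\|h_i\|_{H^s}\le CN^s$. Interpolation between $H^{-1}$ and $H^s$ gives
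$$z_i\le C\delta\,(N^s/\delta)^{\frac{d+6}{s+1}}\le C\delta N^\omega,\qquad \omega=\tfrac76(d+6). \tag{7}$$
Since $s>24\omega$, this is at most $1$ for large $N_0$. Lemma 11 also gives $\gamma\sum_{i<n}\|u_i\|\le CN^2\delta$. Summing (3) and (4), and using $\gamma n\le T_*$, we obtain
$$\sum_{i<n}\Big(\|e_i\|_*+\gamma^2\|v_i\|^2_{H^{d/2+2}}\Big)\le C\delta^2N^{2\omega}=CN^{2\omega-s/12}\delta_j\le\delta_j/2 .$$
This proves the first part of (6). Splitting the Fourier series at $|\xi|=N$ and using $|\hat h_i(\xi)|\le C\delta|\xi|$, we find
$$[u_i]_{s,N}\le CN^{1+d/2}\|u_i\|+C\delta\tau^{-2},\qquad [v_i]_{s,N}\le C\|v_i\|_{H^{d/2+2}}+C\delta\tau^{-2}.$$
The exponents in Lemma 10 therefore add up to at most $C\delta N^{3+d/2}\le1/N$. This proves the second part of (6).

To finish the stage, write $h_{n_{j-1}}=L_\mu\psi$ with $\psi$ of mean zero. By Lemma 12 and (5), $\|\psi\|_{H^{s+1}}\le CN^{2s/3}$. Let $\psi'=\Pi_{N\sqrt{\theta/8}}\,\psi$. On the spectrum of $\psi'$ we have $\hat K\ge\tau^{-1/2}$, and $L_\mu\psi'=AK^{-1}\psi'$. With $m=n_j-n_{j-1}$, Lemma 11 gives
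$$\|(I-\gamma A)^mh_{n_{j-1}}\|_*\le\tau^{-1}\|K^{-1}\psi'\|_*+C\|\nabla(\psi-\psi')\|\le C(\tau^{-1/2}+N^{-s})N^{2s/3}\le\delta_j/2 .$$
Together with (6), this proves (5) for $j$.

By (7), $z_n\le CN_j^{-2}$ during stage $j$, and in that stage $\log(2+\gamma n)\le CN_j^2$. This proves the bound on $\|h_n\|_\infty$. It also shows that $z_n$ is as small as we wish, uniformly for $\gamma n\le T_*$, when $N_0$ is large.

**Step 3: the rate.** Let
$$E_n=\tfrac12\langle h_n,Kh_n\rangle=\tfrac12\langle h_n,Ah_n\rangle_*,\qquad D_n=\|Ah_n\|_*^2=\int|u_n|^2d\mu .$$
Expanding $E_{n+1}$, and using $0\le\gamma A\le1/4$, then (4) and the smallness of $z_n$, we get
$$E_{n+1}\le E_n-\frac\gamma2D_n+\frac2\gamma\|e_n\|_*^2\le E_n-\frac\gamma4D_n+\frac{\gamma}{T_*^2}. \tag{8}$$
By Cauchy–Schwarz, $2E_n\le D_n^{1/2}\|h_n\|_*\le D_n^{1/2}$. Since $1+\gamma n\le2T_*$,
$$E_{n+1}\le E_n-\gamma E_n^2+4\gamma(1+\gamma n)^{-2}.$$
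The sequence $3/(1+\gamma n)$ satisfies the reverse inequality, the map $x\mapsto x-\gamma x^2$ is increasing on $[0,3]$, and $E_0\le3$. Hence $E_n\le3/(1+\gamma n)$. Finally, Hölder's inequality gives $2\mathcal F(\nu_n)\le(2E_n)^\theta\|h_n\|^{2-2\theta}\le6(1+\gamma n)^{-\theta}$. ∎

### C.2 Optimality of the rate

*Proof of Proposition 3.* Constants may now depend on $\gamma$. Suppose that $\mathcal F(\nu_n)=O(n^{-\theta-\delta})$ for some $\delta\in(0,1)$. For every $a>0$ we have $\hat K\le\hat K^2/a+a^{1-\theta}\hat k$, and therefore
$$D_i\ge ca\big(E_i-a^{1-\theta}\mathcal F(\nu_i)\big).$$
Insert this in (8), where $T_*=\infty$, for $n\le i<2n$ and $a=n^{-1+\delta/2}$. This gives $E_{2n}\le Ce^{-cn^{\delta/2}}+Cn^{-1-\delta/2}$. As $E_n$ is non-increasing, $E_n=O(n^{-1-\delta/2})$. By (3), Cauchy–Schwarz and (8),
$$\sum_{n\le i<2n}\big(\|u_i\|+\|v_i\|^2\big)\le C\sum_{n\le i<2n}\|u_i\|\le C(nE_n)^{1/2}=O(n^{-\delta/4}).$$
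Proposition 1 then gives $\mu\in C^\infty$, a contradiction. ∎

### C.3 The barrier

*Proof of Proposition 4.* Put $a=e^{-N}$ and $y_n=\int\cos(Nx_1)\,d\nu_n$. Then $y_0=0$, while the corresponding moment of $\mu$ is $a$. The update preserves the translation symmetries common to $\nu_0$ and $\mu$. Hence $h_n$ has spectrum in $N\mathbb Z\times\{0\}^{d-1}$, and $v_n$ is parallel to the first axis. It follows that
$$\|v_n\|_\infty\le CNe^{-\sigma^2N^2/2},\qquad\|u_n\|_\infty\le CNe^{-(\sigma^2+\beta^2)N^2/2},$$
$$\operatorname{tr}\Sigma_n=\|v_n\|^2\big(1+O(e^{-\beta^2N^2/2})\big),\qquad\|v_n\|^2\ge2N^2e^{-\sigma^2N^2}(y_n-a)^2 .$$
Formula (2) gives
$$y_{n+1}-y_n\le\gamma N\|u_n\|_\infty-\tfrac12\gamma^2N^2\|v_n\|^2\big(y_n-Ce^{-\beta^2N^2/2}-CN\|v_n\|_\infty\big).$$
If $y_n\in[a/4,a/2]$ and $N$ is large, the last bracket is at least $a/8$. By the condition on $N$,
$$y_{n+1}-y_n\le C\gamma N^2e^{-(\sigma^2+\beta^2)N^2/2}-\tfrac1{32}\gamma^2N^4a^3e^{-\sigma^2N^2}\le0 .$$
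In all cases, $|y_{n+1}-y_n|\le N\|v_n\|_\infty\le a/4$. By induction, $y_n\le a/2$ for all $n$. The two frequencies $(\pm N,0,\dots,0)$ then give $\mathcal F(\nu_n)\ge e^{-\sigma^2N^2/2}a^2/4$. ∎

*Proof of Theorem 5.* Part (i) follows from Theorem 2. For part (ii), that theorem at $n=\lfloor T_*/\gamma\rfloor$ gives $\mathcal B(\gamma)\le3T_*^{-\theta}=3\gamma^{\sigma^2/(\beta^2-\sigma^2)}$ for small $\gamma$. The targets of Proposition 4 lie in $\mathcal U$ for all large $N$, so $\mathcal B(\gamma)>0$. As $\gamma\to0$, the smallest allowed $N$ satisfies $(\beta^2-\sigma^2)N^2/2=(1+o(1))\log(1/\gamma)$, which gives the matching lower bound. ∎

## D Non-convergence to a fixed target

Throughout this appendix we assume (A), (C), (D) and $\beta>0$. We fix $\eta\in(0,1)$ and write
$$M=(1+4\eta)N,\qquad\lambda=1+5\eta .$$
No constant depends on $\gamma$ or $\nu_0$. Given $\varepsilon_0\le\frac12\min\mu$, we call a function $\rho$ *admissible* if
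$$\|\rho-\mu\|_\infty\le\varepsilon_0\qquad\text{and}\qquad\Pi_{\lambda N}(\rho-\mu)=0 .$$

### D.1 A low-frequency drift cannot cancel diffusion

**Lemma 8.** *There are $\varepsilon_0,c>0$ such that the following holds for all large $N$. Let $\rho$ be admissible, let $\psi\in\mathcal P_N$, and let $\Sigma=GS$ for an integrable field $S$ of positive semi-definite matrices. Then*
$$\big\|\Pi_M\big(\nabla^2:(\Sigma\mu)-L_\rho\psi\big)\big\|_{H^{-1}}\ge cN^{1-r}\int\operatorname{tr}S .$$

*Proof.* By homogeneity we may assume that $\bar S=\int S$ has trace one. The convolution kernel of $G$ is bounded below on the torus, so
$$\Sigma(x)\succeq c\bar S,\qquad|\hat\Sigma(\zeta)|\le e^{-\beta^2|\zeta|^2/2}. \tag{9}$$
Let $g=\nabla^2:(\Sigma\mu)$, and let $R$ be the norm that we want to bound from below.

*The high frequencies of $\psi$.* By (9), $g$ is bounded in $B^{r-2}_{2,\infty}$. Apply Lemma 12 with $\max(d/2,r-1)<t_0<r$, and interpolate between $t=0$ and $t=t_0$. This shows that $w=L_\mu^{-1}g$ is bounded in $B^r_{2,\infty}$. Since $r>\max(1,d/2)$, the function $w_0=\Pi_{\eta N}w$ satisfies, uniformly in $S$,
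$$\|\nabla(w-w_0)\|\le CN^{1-r},\qquad\|\nabla w_0\|_\infty=o(N).$$
For $\phi\in\mathcal P_M$, the product $\nabla\phi\cdot\nabla w_0$ lies in $\mathcal P_{\lambda N}$, so it has the same integral against $\rho$ and $\mu$. With $\psi_1=\psi-w_0\in\mathcal P_N$, we thus have
$$\langle L_\rho\psi,\phi\rangle=\int\rho\,\nabla\psi_1\cdot\nabla\phi+\int\mu\,\nabla w_0\cdot\nabla\phi . \tag{10}$$
Subtracting (10) from $\langle g,\phi\rangle=\int\mu\nabla w\cdot\nabla\phi$ and taking $\phi=\psi_1$ gives
$$\|\nabla\psi_1\|\le C(N^{1-r}+R).$$

*A test function on which the drift is small.* Let $\chi$ be a smooth radial function with values in $[0,1]$, supported in $\{1+\eta<|\xi|<1+4\eta\}$ and equal to one on $\{1+2\eta\le|\xi|\le1+3\eta\}$. Let $T$ be the Fourier multiplier with symbol $\chi(\xi/N)$. Set $\mu'=T\mu$ and $\phi=T\mu'\in\mathcal P_M$. The $j$-th derivatives of $\mu'$ and $\phi$ are $O(N^{j-r})$ in $L^2$.

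The products $\nabla\psi_1\cdot\nabla\phi$ and $\nabla w_0\cdot\nabla\phi$ are orthogonal to $\mathcal P_{\eta N}$. We may therefore subtract $\Pi_{\eta N}\mu$ from both weights in (10). Since $\|\rho-\Pi_{\eta N}\mu\|_\infty\le\varepsilon_0+o(1)$ and $\|\mu-\Pi_{\eta N}\mu\|\le CN^{-r}$,
$$|\langle L_\rho\psi,\phi\rangle|\le C\big(\varepsilon_0+o(1)\big)N^{2-2r}+CN^{1-r}R . \tag{11}$$

*The diffusion is large on this test function.* The Fourier coefficient of $T(\Sigma\mu)-\Sigma\mu'$ at $\xi$ is
$$\sum_\zeta\hat\Sigma(\zeta)\Big[\chi\Big(\frac\xi N\Big)-\chi\Big(\frac{\xi-\zeta}N\Big)\Big]\hat\mu(\xi-\zeta).$$
For $|\zeta|\le N/2$, the bracket is $O(|\zeta|/N)$ and vanishes unless $|\xi-\zeta|>N/2$. By (9), the remaining $\zeta$ contribute $O(e^{-cN^2})$ in $\ell^2$. Thus $\|T(\Sigma\mu)-\Sigma\mu'\|\le CN^{-r-1}$. An integration by parts gives
$$\langle g,\phi\rangle=\int\nabla^2\mu':T(\Sigma\mu)=-\int\nabla\mu'\cdot\Sigma\nabla\mu'+O(N^{1-2r})\le-cN^{2-2r}.$$
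The last inequality uses (9), and (D) for the eigenvectors of $\bar S$.

On the other hand, $|\langle g-L_\rho\psi,\phi\rangle|\le CN^{1-r}R$. Comparing with (11) gives $R\ge cN^{1-r}$ when $\varepsilon_0$ is small and $N$ is large. ∎

### D.2 Diffusion over a time interval

Fix $\varepsilon_0$ as in Lemma 8. For an interval of indices $I=[n_1,n_2)$, define the total diffusion and the total drift by
$$Q(I)=\gamma^2\sum_{n\in I}\|v_n\|^2,\qquad\ell(I)=\gamma\sum_{n\in I}\|u_n\|_\infty .$$
We will bound them by the errors at the endpoints and the high-frequency part of the drift,
$$Y(I)=\|\Pi_Mh_{n_1}\|+\|\Pi_Mh_{n_2}\|,\qquad Z(I)=\gamma\sum_{n\in I}\|u_n-\Pi_Nu_n\|_\infty .$$

**Lemma 9.** *There is $P>0$ such that the following holds for all large $N$. Suppose that $\log(2+\gamma|I|)\le N^3$ and that, for some admissible $\rho$,*
$$\max\big\{Q(I),\ Z(I),\ \|\Pi_{M+N}(\nu_{n_1}-\rho)\|\big\}\le N^{-P}.$$
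*Then $Q(I)+\ell(I)\le N^P\big(Y(I)+Z(I)\big)$.*

*Proof.* We write $\lesssim$ for inequality up to a factor $N^C$ with $C$ independent of $P$. We choose $P$ large compared with these exponents, and then $N$ large. Put $\delta=N^{-P}$ and $\ell_n=\ell([n_1,n))$, and omit the argument $I$.

As in (9), $|\hat\Sigma_n(\zeta)|\le e^{-\beta^2|\zeta|^2/2}\|v_n\|^2$, so $\|\Sigma_n\|_\infty\le C\|v_n\|^2$. Applying (2) to Fourier modes and summing in time gives
$$\|\Pi_{M+N}(\nu_n-\rho)\|\lesssim\delta+\ell_n\qquad\text{for }n\in I. \tag{12}$$
Moreover, $\|\gamma v_n\|\le\delta^{1/2}$ and $v_n$ is bounded in $H^{d+1}$. By interpolation, $\|\gamma v_n\|_\infty\le C\delta^{1/4}$.

Now take $\phi\in\mathcal P_M$ in (2). In the drift term, replace $u_n$ by $\Pi_Nu_n$, and then $\nu_n$ by $\rho$ using (12). In the diffusion term, truncating $\Sigma_n$ at frequency $\eta N$ changes it by at most $\delta\|v_n\|^2$ in the uniform norm. The truncated integrand lies in $\mathcal P_{\lambda N}$, so admissibility and (12) allow us to replace $\nu_n$ by $\mu$. We obtain
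$$\Pi_M(h_{n+1}-h_n)=\Pi_M\Big(-\gamma L_\rho K\Pi_Nh_n+\frac{\gamma^2}2\nabla^2:(\Sigma_n\mu)\Big)+e_n, \tag{13}$$
where
$$\|e_n\|\lesssim(\delta^{1/4}+\ell_n)\big(\gamma\|u_n\|_\infty+\gamma^2\|v_n\|^2\big)+\gamma\|u_n-\Pi_Nu_n\|_\infty .$$

Apply $\Pi_N$ to (13), and use Lemma 11 for the sequence $\Pi_Nh_n$, counting the diffusion term as part of the error. Since $\Pi_Nu_n=\nabla K\Pi_Nh_n$, we get for $n\in I$
$$\ell_{n+1}\lesssim\|\Pi_Nh_{n_1}\|+Q+Z+(\delta^{1/4}+\ell_n)(\ell_n+Q).$$
If $\ell_n\le\delta^{1/4}$, the last term can be absorbed, because $\ell_n\le\ell_{n+1}$ and $P$ is large. Admissibility gives $\|\Pi_Nh_{n_1}\|\le\delta$, so
$$\ell_{n+1}\lesssim\|\Pi_Nh_{n_1}\|+Q+Z\le3\delta .$$
In particular $\ell_{n+1}\le\delta^{1/4}$. By induction, $\ell\le\delta^{1/4}$ and $\ell\lesssim Y+Q+Z$.

Finally, sum (13) over $I$, and apply Lemma 8 with
$$\psi=\gamma\sum_{n\in I}K\Pi_Nh_n,\qquad S=\frac{\gamma^2}2\sum_{n\in I}v_n\otimes v_n .$$
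This yields $Q\lesssim Y+Z+\delta^{1/4}(\ell+Q)$. Combining the two estimates and absorbing the last term gives $Q+\ell\lesssim Y+Z$. ∎

### D.3 Doubling the time interval

*Proof of Theorem 6.* **Parameters.** Put $\vartheta=\theta\lambda^2$. We choose $\eta,\kappa,\alpha>0$ such that
$$2\vartheta+\kappa+\alpha<1, \tag{14}$$
with the following additional conditions.

- In case (i), we require $(\vartheta+4\kappa)/\alpha\le p$. Since $p>\theta/(1-2\theta)$, it suffices to take $\eta,\kappa$ small and $\alpha$ just below $1-2\vartheta-\kappa$.
- In case (ii), we require $8\vartheta+\alpha<1+\kappa$ and $(1+\kappa)/\alpha\le p+1$. Since $p>8\theta/(1-5\theta)$, it suffices to take $\eta$ small, $\kappa=3\vartheta$ and $\alpha$ just below $1-5\vartheta$.

Let $m_0=\lceil C_0\gamma^{-1-1/\alpha}\rceil$ for a large constant $C_0$. For $m\ge m_0$, define $\tau$ and $N$ by
$$\tau=\gamma m=e^{(\sigma^2+\beta^2)N^2/2}.$$
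Then $\tau\ge C_0$ and $1/\gamma\le\tau^\alpha$, and every fixed power of $N$ is $\tau^{o(1)}$ as $\tau\to\infty$. From (A) and $u_n=Gv_n$,
$$\|\Pi_{\lambda N}h_n\|+\tau\|u_n-\Pi_Nu_n\|_\infty\le\tau^{\vartheta+o(1)}\|v_n\|,\qquad\|\Pi_{2\lambda N}h_n\|\le C\tau^{4\vartheta}\|v_n\| . \tag{15}$$
We also have $\|v_n\|^2\le C\mathcal F(\nu_n)$. Under (B), Cauchy–Schwarz in Fourier space gives in addition
$$\|\Pi_{\lambda N}h_n\|+\tau\|u_n-\Pi_Nu_n\|_\infty\le\tau^{\vartheta/2+o(1)}\mathcal F(\nu_n)^{1/2}. \tag{16}$$

Suppose that the conclusion fails with $\varepsilon=\varepsilon_0/2$ and a small constant $c$, chosen after $C_0$. Then there is $n_*$ such that, for all $n\ge n_*$, we have $\mathcal F(\nu_n)\le c\gamma^p$, and in case (i) also $\|h_n\|_\infty\le\varepsilon_0/2$.

We will apply Lemma 9 to intervals $[n_1,n_2)$ of length at most $4m$, with $n_1\ge n_*$. We take
$$\rho=\nu_{n_1}-\Pi_{\lambda N}h_{n_1}\ \text{ in case (i)},\qquad\rho=\mu\ \text{ in case (ii)}.$$
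For large $C_0$, the hypotheses on $\rho$ hold as soon as $\|\Pi_{\lambda N}h_{n_1}\|$ in case (i), or $\|\Pi_{2\lambda N}h_{n_1}\|$ in case (ii), is bounded by a fixed negative power of $\tau$.

We prove the following statement for $m=m_0,2m_0,4m_0,\dots$:
$$Q(J)\le(\gamma m)^{-\kappa}\quad\text{for every interval }J\subset[n_*+m,\infty)\text{ of length }m. \tag{17}$$

**The first scale.** Let $m=m_0$, so that $\tau\le2C_0\gamma^{-1/\alpha}$. In case (ii), $Q(J)\le Cc\,\gamma^{p+1}\tau\le\tau^{-\kappa}$ for small $c$.

In case (i), a small $c$ ensures that $\mathcal F(\nu_n)\le\tau^{-\vartheta-4\kappa}$ for $n\ge n_*$. Each step then adds at most $\tau^{-\kappa}$ to $Q$. If (17) failed, an initial segment $I$ of $J$ would satisfy $\tau^{-\kappa}<Q(I)\le2\tau^{-\kappa}$. By (16), the quantities $Y(I)$, $Z(I)$ and $\|\Pi_{\lambda N}h_{n_1}\|$ are at most $\tau^{-2\kappa+o(1)}$. Lemma 9 gives $Q(I)\le\tau^{-2\kappa+o(1)}$, a contradiction.

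**From $m$ to $2m$.** Assume (17), and let $J\subset[n_*+2m,\infty)$ have length $2m$. Consider its two halves and the intervals of length $m$ immediately before and after it. On each of these four intervals, the root mean square of $\|v_n\|$ is at most
$$a=(\gamma\tau^{1+\kappa})^{-1/2}\le\tau^{(\alpha-1-\kappa)/2}.$$
Choose $n_1$ in the first interval and $n_2$ in the last, with $\|v_{n_1}\|,\|v_{n_2}\|\le a$. Then $I=[n_1,n_2)$ contains $J$, and $Q(I)\le4\tau^{-\kappa}$. By (15),
$$\|\Pi_{\lambda N}h_{n_1}\|+Y(I)+Z(I)\le\tau^{\vartheta+o(1)}a\le\tau^{-\kappa-\kappa'+o(1)},$$
where $\kappa'=(1-2\vartheta-\kappa-\alpha)/2$ is positive by (14). In case (ii), (15) also gives $\|\Pi_{2\lambda N}h_{n_1}\|\le C\tau^{(8\vartheta+\alpha-1-\kappa)/2}$, and this exponent is negative. Lemma 9 therefore applies in both cases, and for large $C_0$,
$$Q(J)+\ell(J)\le\tau^{-\kappa-\kappa'+o(1)}\le(2\gamma m)^{-\kappa}. \tag{18}$$
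This proves (17) for $2m$.

**Conclusion.** For large $n$, choose $m=2^jm_0$ with $n/4<2m\le n/2$. Then $[n,2n)$ is covered by four intervals to which (18) applies. Hence
$$\sum_{n\le i<2n}\big(\|u_i\|+\|v_i\|^2\big)=O(n^{-\kappa})$$
for the given $\gamma$. Proposition 1 yields $\mu\in C^\infty$, which contradicts (D). ∎

## E Auxiliary results

**Lemma 10** (Propagation of regularity)**.** *Assume (A) and (C). For every integer $s\ge0$ there is $C=C(s,d,k)$ such that, for all $N\ge1$,*
$$\|\nu_{n+1}\|_{s,N}\le\exp\big(C\gamma[u_n]_{s,N}+C\gamma^2[v_n]_{s,N}^2\big)\,\|\nu_n\|_{s,N}.$$

*Proof.* The random map $\Phi(x)=x-\gamma v_n(x+\beta U)$ is a diffeomorphism, since $|\nabla\Phi-I|\le1/4$. We have $\nu_{n+1}=\mathbb E\,\Phi_\#\nu_n$ and $(\Phi_\#\nu_n)\circ\Phi=\nu_n/\det\nabla\Phi$. Consider the arrays of rescaled derivatives
$$J=(N^{-j}\nabla^j\nu_n)_{0\le j\le s},\qquad W=\big(N^{-j}\nabla^j(\nabla\Phi-I)\big)_{0\le j\le s}.$$
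Applying $N^{-1}(\nabla\Phi)^{-\top}\nabla$ repeatedly to $\nu_n/\det\nabla\Phi$ and changing variables gives
$$\|\Phi_\#\nu_n\|_{s,N}^2=\int q_{W(x)}(J(x))\,dx .$$
Here $q_W$ is a quadratic form whose coefficients are polynomials in $W$ and $1/\det(I+W_0)$, these polynomials do not depend on $N$, and $q_0(J)=|J|^2$. The array $W$ stays in a fixed compact convex set that contains $0$ and on which $|W_0|\le1/4$. As $J$ is not random, a Taylor expansion in $W$ gives
$$\mathbb E\,q_W(J)\le\big(1+C|\mathbb EW|+C\,\mathbb E|W|^2\big)|J|^2 .$$
Now $|\mathbb EW|\le C\gamma[u_n]_{s,N}$ and $|W|\le C\gamma[v_n]_{s,N}$. The result follows from Jensen's inequality, $\|\nu_{n+1}\|^2_{s,N}\le\mathbb E\|\Phi_\#\nu_n\|^2_{s,N}$. ∎

*Proof of Proposition 1.* Fix any integer $s\ge0$ and $a\in(0,1)$. Since $u_i$ and $v_i$ are bounded in every Sobolev space, interpolation gives $[u_i]_{s,1}\le C\|u_i\|^{1-a}$ and $[v_i]_{s,1}\le C\|v_i\|^{1-a}$. By Hölder's inequality,
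$$\sum_{n\le i<2n}\big([u_i]_{s,1}+[v_i]_{s,1}^2\big)=O\big(n^{a-\kappa(1-a)}\big).$$
For small $a$, this is summable over dyadic $n$. By Lemma 10, $(\nu_n)$ is bounded in $H^s$. Moreover $v_n\to0$, so $\hat\nu_n(\xi)\to\hat\mu(\xi)$ for every $\xi$. Thus $\mu\in H^s$ for every $s$. ∎

**Lemma 11** (The linearized update)**.** *Assume (A), (C) and $\inf\mu>0$. Let $\frac12\inf\mu\le\rho\le2\|\mu\|_\infty$ and $1\le N\le\infty$. On the mean-zero elements of $\Pi_NH^{-1}$, set*
$$L=\Pi_NL_\rho\Pi_N,\qquad A=LK,\qquad\langle y,y'\rangle_*=\langle y,L^{-1}y'\rangle .$$
*Then $\|\cdot\|_*$ is equivalent to the $H^{-1}$ norm, uniformly in $N$ and $\rho$. For this inner product, $A$ is self-adjoint, $0\le\gamma A\le1/4$, and $\|A(I-\gamma A)^m\|\le1/(\gamma m)$. If $y_{n+1}=(I-\gamma A)y_n+e_n$, then*
$$\|y_m-(I-\gamma A)^my_0\|_*\le\sum_{n<m}\|e_n\|_*,$$
$$\gamma\sum_{n\le m}\|\nabla Ky_n\|\le C\log(2+\gamma m)\Big(\|y_0\|_*+\sum_{n<m}\|e_n\|_*\Big).$$

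*Proof.* The norm $\|y\|_*$ is the supremum of $\langle y,\phi\rangle$ over $\phi\in\Pi_NH^1$ with $\int\rho|\nabla\phi|^2\le1$, which gives the equivalence. Next, $\langle Ay,y'\rangle_*=\langle Ky,y'\rangle$ is symmetric, and
$$0\le\langle Ky,y\rangle\le\|\rho\|_\infty\max_\xi\big(|\xi|^2\hat k(\xi)\big)\|y\|_*^2 .$$
Thus $0\le\gamma A\le1/4$ by (C). By the spectral theorem, $I-\gamma A$ is a contraction and
$$\|\gamma A(I-\gamma A)^j\|\le\min\big(C\gamma,1/(j+1)\big).$$
The sum of these bounds over $j\le m$ is at most $C\log(2+\gamma m)$. Both estimates now follow from the formula
$$y_n=(I-\gamma A)^ny_0+\sum_{i<n}(I-\gamma A)^{n-1-i}e_i$$
and the identity $\|Ay\|_*^2=\int\rho|\nabla Ky|^2$. ∎

The last lemma is standard elliptic regularity. We include the argument because the coefficient has limited smoothness.

**Lemma 12.** *Let $\mu\in H^{t_0}$ be positive, with $t_0>d/2$, and let $0\le t\le t_0$. Then $L_\mu$ is an isomorphism between the mean-zero subspaces of $H^{t+1}$ and $H^{t-1}$. The norm of its inverse is locally bounded in $\mu\in H^{t_0}$.*

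*Proof.* Let $b$ be smooth, positive and close to $1/\mu$ in $H^{t_0}$. Then
$$bL_\mu\psi=-\operatorname{div}(b\mu\nabla\psi)+\mu\nabla b\cdot\nabla\psi .$$
As operators from $H^{t+1}$ to $H^{t-1}$, the first term is a small perturbation of $-\Delta$ and the second is compact. Hence $L_\mu$ is Fredholm of index zero. Its kernel consists of the constants, since $\langle L_\mu\psi,\psi\rangle=\int\mu|\nabla\psi|^2$. Its range therefore has codimension one, and so it is the whole mean-zero subspace. The last claim follows from the continuity of $\mu\mapsto L_\mu$ in operator norm. ∎
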